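# Lazy Rejection Sampling: Forward-Pass Bounds for Ensembles of Many Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for globally normalized ensembles of $K$ language models, including the exact sampler MARS, run all $K$ models on every prefix they visit. We determine how much of this work is necessary. Consider the equally weighted generalized mean of a fixed order $\tau$, with length bound $L$ and normalizing constant at least $z$, where $z\le 1/2$ is no smaller than the least value that constant can take. Up to factors depending only on $\tau$, an exact sample costs, in worst-case expected next-token queries, $KL/z$ for $\tau\le0$, $L/z$ for $0<\tau\le1/2$, $K^{2-1/\tau}L/z$ for $1/2<\tau<1$, $L$ for $\tau=1$, and $KL$ for $\tau>1$. Thus MARS is worst-case optimal for $\tau\le0$, and for every $\tau>0$ it loses a polynomial factor in $K$ that no choice of envelope recovers. Allowing a sufficiently small constant error changes the order of the cost only for $1/2<\tau<1$. We also sample any nesting of mixtures, maxima, and means of order above one exactly with $KL(2+\ln K)$ expected queries. For some such operator, every sampler needs $\Omega(K\log K)$ queries already at $L=2$, and every sampler that reads each model from left to right needs $\Omega(KL\log K)$. The lower bounds use vocabularies of size polynomial in $K$ and $1/z$.

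## 1 Introduction

Language models are often ensembled, and an ensemble can be large: each paraphrase of a prompt or ordering of its examples gives another component. Chan et al. (2026) combine the components by a *generalized mean* of their sequence probabilities. The order $\tau$ of the mean moves the ensemble from the minimum, through the geometric mean and the mixture, to the maximum. The mixture can be sampled by running one randomly chosen model. For the other orders, the weight of a sequence is a nonlinear function of all $K$ probabilities, which suggests that every model must be consulted.

**Exact methods.** Modular Adaptive Rejection Sampling (MARS; Anonymous, 2027) samples all of these means exactly by descending a trie of upper bounds, called envelopes. Each new prefix costs $K$ forward passes. With equal weights and normalizing constant $Z$, its guarantee is $O(KL/Z)$ passes for $\tau\le1$ and $O(K^2L/Z)$ for $\tau>1$. That paper proves lower bounds only for tempering and contrasting, which lie outside its algebra of operations. It leaves open how far the cost can fall inside the algebra.

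**Approximate methods.** The sequential Monte Carlo (SMC) sampler of Chan et al. (2026) also runs all $K$ models on each partial sequence. We call samplers with this property *lockstep*.

**Our approach.** We draw a whole sequence from one model and consult the others *lazily*, in random order, stopping once the sequence can be accepted or rejected with the correct probability. We then prove matching lower bounds.

There are three results.

1. **Lazy samplers for every mean with $\tau>0$** (Section 3). For $0<\tau\le1/2$, an exact sample takes at most $\lceil1/\tau\rceil L/Z$ expected passes, whatever the number of models and their weights.
2. **A sampler for nested coverage operators** (Section 4). It is exact and takes at most $KL(2+\ln K)$ expected passes at any depth of nesting.
3. **Worst-case lower bounds** (Section 5). Over large enough vocabularies, they match the upper bounds for every equally weighted mean, both for exact sampling and for small error. For general coverage operators they match when $L$ is bounded or each model is read from left to right.

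## 2 The Cost of Sampling from an Ensemble

A language model $P_k$ assigns to each prefix a distribution over a finite vocabulary $\Sigma$ and the marker EOS. After $L$ tokens, EOS is forced. For a complete sequence $w$, $P_k(w)$ is the product of the conditionals along $w$. An operator $f$ defines

$$\varphi(w)=f\big(P_1(w),\dots,P_K(w)\big),\qquad Z=\sum_w\varphi(w),$$

and the target is $\varphi/Z$. The generalized mean is $M_\tau(x)=(\sum_k\omega_kx_k^\tau)^{1/\tau}$, with positive weights summing to one, extended by continuity to zero entries and to $\tau\in\{0,\pm\infty\}$. For $\tau>0$ we write $p=1/\tau$, so $p=0$ for the maximum.

**Queries.** A *query*, or forward pass, returns the next-token distribution of one model at one prefix. Any prefix may be queried, and all other computation, including real arithmetic, is free. This is the access model of Anonymous (2027). Drawing $w\sim P_k$ costs at most $L$ queries, as does *scoring* $w$, that is, computing $P_k(w)$.

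A sampler is *$\varepsilon$-accurate* if it halts almost surely with output within total variation $\varepsilon$ of the target, and *exact* if $\varepsilon=0$. It is *lockstep* if it queries all models at each prefix where it queries any. It is *left-to-right* if it queries a model at a prefix only after querying that model at all of its proper prefixes. All our samplers are left-to-right.

**Normalizing constants.** With equal weights, $Z\ge1$ for $\tau\ge1$, and $K^{1-p}\le Z\le1$ for $0<\tau<1$. For $\tau\le0$, $Z$ can be arbitrarily small. We therefore measure cost over the instances with $Z\ge z$.

**Table 1:** Optimal worst-case expected queries for one $\varepsilon$-accurate sample from the equally weighted mean, up to factors depending only on $\tau$ (Corollary A.8). Here $K,L\ge2$, $0<z\le1/2$, and $0\le\varepsilon\le\varepsilon_\tau$ for a constant $\varepsilon_\tau>0$. We take $z\ge K^{1-1/\tau}$ when $0<\tau<1$, and $|\Sigma|>\max\{K,1/z\}$. At $\varepsilon=0$ the minimum equals $K$.

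| Order | Lockstep samplers | All samplers |
|---|---|---|
| $-\infty\le\tau\le0$ | $KL/z$ | $KL/z$ |
| $0<\tau\le1/2$ | $KL/z$ | $L/z$ |
| $1/2<\tau<1$ | $KL/z$ | $(L/z)\min\{K,(\varepsilon z)^{-\tau/(1-\tau)}\}^{2-1/\tau}$ |
| $\tau=1$ | $KL$ | $L$ |
| $1<\tau\le\infty$ | $K^{2-1/\tau}L$ | $KL$ |

Setting $z=K^{1-1/\tau}$ removes the restriction on $Z$, and gives cost $\Theta(K^{\max\{1,1/\tau-1\}}L)$ for $0<\tau<1$. So the mixture is the only generalized mean whose cost over all instances is sublinear in $K$.

These are worst-case counts of forward passes. On a particular instance MARS may do much better, because it can discard most of its envelope near the root. We make no claim about latency when models run in parallel.

## 3 Lazy Rejection Sampling

**Slices.** Fix $w$ and let $x_j=P_j(w)$. Rejection sampling from the mixture accepts with probability $M_\tau(x)/M_1(x)$. This ratio is hard to simulate from a few coordinates, because an unread $x_j$ may be far larger than those already read. We avoid the problem by cutting all coordinates at a random height $s$. Define

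$$\theta_j(s)=\min\{1,(x_j/s)^\tau\},\qquad \rho(s)=\sum_j\omega_j\theta_j(s),$$

where $\theta_j(s)=\mathbb 1[x_j\ge s]$ for $\tau=\infty$. Lemma A.1 shows that, for $0<\tau\le\infty$,

$$M_\tau(x)=\sum_k\omega_k\int_0^{x_k}\rho(s)^{p-1}\,ds.\tag{1}$$

A coin of bias $\rho(s)$ costs one scoring: draw $j\sim\omega$, compute $x_j$, and return heads with probability $\theta_j(s)$. We call this a *basic flip*. The Bernoulli factory of Mendo (2019) turns such flips into a *power coin* of bias $\rho(s)^a$, for any $a>0$ (Lemma A.2).

**Algorithm 1.** One trial for $0<\tau<1$, repeated until acceptance.

1. Draw $k\sim\omega$ and $w\sim P_k$.
2. Draw $s$ uniformly from $(0,P_k(w))$.
3. Accept $w$ if the power coin with exponent $p-1$, run on basic flips, returns heads.

By Equation (1), a trial outputs $w$ with probability $\varphi(w)$. Its acceptance probability is $Z$, just as if all $K$ models had been evaluated.

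**Example 3.1 (Shared and private answers).** Let each of $K$ equally weighted models put half its mass on a common sequence and half on a sequence of its own, so that $Z\ge1/2$. On the common sequence $\rho=1$, and on a private one $\rho=1/K$. For $\tau=1/2$, one flip decides either case. For $\tau=2/3$, a private sequence must be accepted with probability $K^{-1/2}$, and the power coin takes $\sqrt K$ flips on average. Stopping the coin after a fixed number of flips introduces a small error and removes the dependence on $K$.

**Orders above one.** For $\tau>1$ the exponent in Equation (1) is negative. We repeat basic flips until the first heads and ask whether it came from the proposing model. This gives a coin whose bias is proportional to $1/\rho(s)$, and the power coin applies again. One sample then takes exactly $K$ basic flips in expectation, for all weights and all $\tau>1$ (Theorem A.3(d)). In particular, the factor $1/\min_k\omega_k$ in the coverage envelope of MARS disappears.

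## 4 A Descent over Subsets of Models

**Definition 4.1 (Coverage operator).** A *coverage operator* is a nonzero function $f:\mathbb R_{\ge0}^K\to\mathbb R_{\ge0}$ that is monotone, subadditive, and positively homogeneous of degree one.

Nonnegatively weighted sums, maxima, and means of order $\tau\ge1$ are coverage operators, as is every nesting of them. Rejection sampling with the bound $f(x)\le\sum_kf(e_k)x_k$, where $e_k$ is the $k$-th unit vector, costs up to $K^2L$ queries.

MARS rejects gradually as a prefix grows. We borrow that idea and let the set of consulted models grow instead. For $R\subseteq[K]$, let $x_R$ be the vector $(P_k(w))_k$ with the coordinates outside $R$ set to zero. Since $\sum_{j\in R}x_{R\setminus j}=(|R|-1)x_R$, we have

$$(|R|-1)f(x_R)\le\sum_{j\in R}f(x_{R\setminus j}).\tag{2}$$

This inequality takes the place of the branching condition on an envelope.

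**Algorithm 2.** One trial for a coverage operator, repeated until acceptance.

1. Draw $k$ with probability proportional to $f(e_k)$, draw $w\sim P_k$, and set $R=\{k\}$.
2. While $R\ne[K]$, add a uniformly random new model to $R$ and score $w$ under it. Survive with probability $(|R|-1)f(x_R)\big/\sum_{j\in R}f(x_{R\setminus j})$, and otherwise reject.
3. Accept $w$.

Theorem A.4 shows that this is exact and that, per accepted sample, at most $K/i$ trials survive $i$ models on average. Summing over $i$ gives the bound $KL(2+\ln K)$. For instance, if $f$ is the maximum and the models coincide, a trial survives $i$ models with probability $1/i$.

## 5 Lower Bounds

**Finding the heavy region.** The first construction hides a block of sequences that carries much of the target (Theorem A.6). For $\tau\le0$, one model can veto a block at one position, so ruling out a block takes order $KL$ queries. Variants of the construction bound the number of prefixes visited. These give the lockstep column of Table 1, which applies to MARS with any envelope and to any SMC run that is $\varepsilon$-accurate on all the instances concerned.

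**Counting supporters.** The second construction gives each sequence a nearly Poisson number $m$ of supporting models, and a target weight proportional to $m^p$ (Theorem A.7). A sampler that examines a small fraction of the models can establish that a sequence has several supporters, but not that it has no others. Roughly, it can only produce weights whose finite differences in $m$ are nonnegative. The second difference of $m^p$ is negative for $p<1$, and the third is negative for $1<p<2$. An explicit test function turns these signs into tight bounds.

**The logarithm.** Every mean with $\tau>1$ costs $O(KL)$, so the logarithm in Algorithm 2 might seem avoidable. Theorem A.10 shows that it is needed, using an operator that rewards sequences whose supporters form the graph of a low-degree polynomial. Each of $\Omega(\log K)$ scales of degree forces a further $\Omega(K)$ queries on the same random instance. The resulting bound is $\Omega(KL\log K)$ for left-to-right samplers. For unrestricted samplers and growing $L$, we do not close the gap between $\Omega(K(L+\log K))$ and $O(KL\log K)$ for the hardest coverage operator.

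## 6 Additional Related Work

Fu et al. (2026) sample token-level mixtures by invoking one model per step. Our sampler for the maximum is essentially the union-of-sets method of Karp et al. (1989), applied to the regions under the $P_k$, and we do not claim that upper bound as new. Bringmann et al. (2025) prove a query lower bound for estimating the volume of a union. The auxiliary height is as in slice sampling (Neal, 2003). Yan et al. (2026) sample powers of a single distribution exactly from samples alone.

For $0<\tau<1$, our target is the $L_p$ sampling distribution of the vector $\sum_k\omega_kP_k^\tau$. The factor $K^{p-1}$ for $p\ge2$ is known from the communication complexity of moment estimation (Woodruff & Zhang, 2012) and of $L_p$ sampling with inverse-polynomial error (Lin et al., 2025). In those problems each server holds its entire vector, and the bounds count bits up to factors polylogarithmic in the dimension. Here the dimension is exponential in $L$ and reading the vectors is the cost. Table 1 is tight in $K$, $L$, $z$, and $\varepsilon$ jointly, including $\varepsilon=0$.

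Our lower bounds use three established tools: finite differences of multiplicity distributions, related to moment matching (Raskhodnikova et al., 2009); set systems built from polynomial graphs (Nisan & Wigderson, 1994); and inclusion–exclusion under limited independence (Even et al., 1992).

## Reproducibility and AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been machine-checked.

## Appendix

## A Proofs

Our samplers repeat independent trials. If a trial outputs each $w$ with probability proportional to $\varphi(w)$, the first accepted output is exact. By Wald's identity, its expected cost is the expected cost of a trial divided by the acceptance probability.

**Lemma A.1 (Slicing).** *Equation (1) holds for $0<\tau\le\infty$.*

*Proof.* For $\tau<\infty$ let $F(s)=\big(\sum_j\omega_j\min\{x_j,s\}^\tau\big)^p$. This function is continuous, with $F(0)=0$ and $F(\max_jx_j)=M_\tau(x)$. For $0<s<\max_jx_j$ different from every $x_j$,

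$$F'(s)=p\big(s^\tau\rho(s)\big)^{p-1}\,\tau s^{\tau-1}\sum_{k:x_k>s}\omega_k=\rho(s)^{p-1}\sum_{k:x_k>s}\omega_k.$$

Integration gives (1). For $\tau=\infty$, the right side of (1) is $\int_0^{\max_jx_j}\rho(s)/\rho(s)\,ds=\max_jx_j$. □

**Lemma A.2 (Power coin; Mendo, 2019).** *Independent flips of a coin of bias $\rho>0$ can simulate a coin of bias $\rho^a$. For $0<a\le1$ the simulation takes $\rho^{a-1}$ expected flips and makes an $i$-th flip with probability at most $i^{-a}$. For $a\ge1$ it takes at most $\lceil a\rceil$ expected flips.*

*Proof.* For $a\le1$, flip the coin at steps $i=1,2,\dots$. On heads return heads. On tails return tails with probability $a/i$, and otherwise continue. The bias $\rho^a$ and the mean $\rho^{a-1}$ are Theorems 1 and 2 of Mendo (2019), and are immediate for $a=1$. Step $i$ is reached with probability at most $\prod_{j<i}(1-a/j)\le i^{-a}$.

For $a>1$, put $n=\lceil a\rceil-1$. Return tails unless $n$ flips are all heads, and in that case run the procedure with exponent $a-n$. The mean number of flips is at most $n+\rho^{a-1}\le\lceil a\rceil$. □

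**Theorem A.3 (Lazy sampling of means).** *For every vocabulary and all weights, $M_\tau$ can be sampled with the following expected numbers of queries.*

*(a) For $0<\tau\le1/2$, exactly, with at most $\lceil p\rceil L/Z$.*

*(b) For $1/2<\tau<1$, exactly, with at most $2K^{2-p}L/Z$.*

*(c) For $1/2<\tau<1$, given $0<\varepsilon\le1/2$ and $0<z\le Z$, $\varepsilon$-accurately, with $O_\tau\big((L/z)(\varepsilon z)^{-(2-p)/(p-1)}\big)$.*

*(d) For $1<\tau\le\infty$, exactly, with at most $2KL$.*

*Proof.* A trial of Algorithm 1 outputs $w$ with probability $\sum_k\omega_k\int_0^{P_k(w)}\rho(s)^{p-1}ds=\varphi(w)$. Hence the algorithm is exact and a trial accepts with probability $Z$. Put $a=p-1$.

(a) Here $a\ge1$. A trial makes one draw and at most $\lceil p\rceil-1$ expected flips, each costing at most $L$ queries.

(b) Since $s<P_k(w)$, we have $\rho(s)\ge\omega_k$. A trial therefore makes at most $\sum_k\omega_k\cdot\omega_k^{a-1}\le K^{1-a}$ expected flips, by concavity of $t^a$. Adding the draw gives the bound.

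(c) Reject any trial that asks for more than $n=\lceil(\varepsilon z)^{-1/a}\rceil$ flips. The output probabilities become $\varphi'\le\varphi$, with total $Z'\ge Z-(n+1)^{-a}\ge(1-\varepsilon)Z$. The target is a mixture containing $\varphi'/Z'$ with weight $Z'/Z$, so the error is at most $\varepsilon$. A trial makes at most $\sum_{i\le n}i^{-a}\le n^{1-a}/(1-a)$ expected flips, and there are at most $2/z$ expected trials.

(d) Set $x_k=\omega_k^pP_k(w)$, so that $\varphi(w)=\|x\|_\tau$. Define $\theta_j$, $\rho$, and basic flips from this $x$ with equal weights $1/K$. With $b=1-p\in(0,1]$ and $\gamma(s)=1/(K\rho(s))$, Equation (1) becomes

$$\varphi(w)=\sum_k\int_0^{x_k}\gamma(s)^b\,ds.$$

A trial draws $k$ with probability proportional to $\omega_k^p$, then $w\sim P_k$, then $s$ uniformly from $(0,x_k)$. A *compound flip* repeats basic flips until the first heads, and returns heads if that flip used model $k$. Since $\theta_k(s)=1$, it has bias $\gamma$, and it takes $1/\rho=K\gamma$ expected basic flips. The trial accepts according to the power coin with exponent $b$, run on compound flips. By the displayed identity, it outputs $w$ with probability proportional to $\varphi(w)$.

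Given $(k,w,s)$, the trial takes $\gamma^{b-1}\cdot K\gamma=K\gamma^b$ expected basic flips by Wald's identity. This is $K$ times its acceptance probability, so one sample takes $K$ expected basic flips. Every trial flips at least once, so there are at most $K$ expected draws. □

**Theorem A.4 (Coverage operators).** *For every coverage operator, Algorithm 2 is exact and takes at most $KL(2+\ln K)$ expected queries per sample.*

*Proof.* Let $\Lambda=\sum_kf(e_k)$, which is positive by subadditivity. Monotonicity gives $Z\ge\max_kf(e_k)>0$. We claim that a trial draws $w$, reaches $R$, and survives there with probability

$$\frac{f(x_R)}{\Lambda\binom{K-1}{|R|-1}}.\tag{3}$$

For $R=\{k\}$ this is $f(e_k)P_k(w)/\Lambda$, as required. For $|R|=i\ge2$, induction shows that the trial draws $w$ and arrives at $R$ with probability

$$\sum_{j\in R}\frac{f(x_{R\setminus j})}{\Lambda\binom{K-1}{i-2}(K-i+1)}=\frac{\sum_{j\in R}f(x_{R\setminus j})}{\Lambda(i-1)\binom{K-1}{i-1}}.$$

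If this is zero, then (3) is zero by (2). Otherwise the survival probability is at most one by (2), and multiplying by it gives (3).

At $R=[K]$, (3) equals $\varphi(w)/\Lambda$. This proves exactness, with acceptance probability $Z/\Lambda$. Now sum (3) over all $w$ and all $R$ of size $i$, using $f(x_R)\le\varphi(w)$. A trial survives at size $i$ with probability at most $(K/i)Z/\Lambda$, so at most $K/i$ trials per sample do so on average. Each sample therefore costs at most $K$ draws and $\sum_{i<K}K/i\le K(1+\ln K)$ scorings in expectation. □

### A.1 Lower bounds for generalized means

In this subsection the weights are equal and $K,L,z,\Sigma$ are as in Table 1. The sampler only has to be $\varepsilon$-accurate on instances with $Z\ge z$, and each bound holds in expectation on some such instance. Put $\ell=L-1$.

**Lemma A.5 (Hidden mark).** *Suppose $M$ disjoint sets of queries, called cells, are given, and one is marked uniformly and independently of all other randomness. Suppose marking a cell changes the answers only in that cell. If a sampler makes $T$ queries to these cells, it queries the marked cell with probability at most $2\mathbb E[T]/M$.*

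*Proof.* Fix all other randomness, and suppose the run with no cell marked visits $b$ distinct cells. The true run agrees with it until it visits the mark, which happens with probability $b/M$. If the mark is the $i$-th cell visited then $T\ge i$, and if it is not among the $b$ cells then $T\ge b$. Hence $\mathbb E[T]\ge b/2$. Average over the fixed randomness. □

**Theorem A.6 (Search bounds).** *Let $\varepsilon\le1/12$.*

*(a) For every $\tau$, a sampler must query $\Omega(L)$ distinct prefixes.*

*(b) For $\tau\le0$, it must make $\Omega(KL/z)$ queries.*

*(c) For $0<\tau<1$, it must query $\Omega(L/z)$ distinct prefixes.*

*(d) For $\tau>1$, it must query $\Omega(K^{1-p}L)$ distinct prefixes.*

*Proof.* In (a), (c), and (d), we count prefixes by letting a single query return the answers of all $K$ models.

(a) Draw $v$ uniformly from $\{0,1\}^L$, and let every model emit $v_t$ at position $t$, whatever the prefix. Then $Z=1$ and the target is the point mass on $v$. A run that leaves a position unqueried is correct with conditional probability at most $1/2$. So all $L$ positions are queried with probability at least $1-2\varepsilon$.

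For the remaining parts, every model draws its first token $b$ uniformly from $[N]$ and then emits $0$ until the length bound. The sequences starting with $b$ form *block* $b$, which has weight $1/N$. A block can be marked in two ways.

- A *veto* at $(k,t)\in[K]\times[\ell]$ makes model $k$ emit $1$ at prefix $b0^{t-1}$. There are $M=K\ell$ cells, and for $\tau\le0$ the block's weight becomes zero.
- A *split* at $t\in[\ell]$ makes each model $k\in[K]$ emit token $k$ at prefix $b0^{t-1}$. There are $M=\ell$ cells, and for $\tau>0$ the block's weight becomes $K^{1-p}/N$.

Let $Q$ be the sampler's worst-case expected cost. Stop it without output if it would exceed $T=24Q$ queries. On an instance with $Z\ge z$, this happens with probability at most $1/24$.

(b), (c) Take $N=\lfloor1/z\rfloor\ge2$. Let $I$ be the instance with an independent uniform mark in every block, using vetoes for (b) and splits for (c). Obtain $I_g$ by erasing the mark in a uniformly random block $g$. On $I_g$ we have $Z\ge1/N\ge z$.

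The target probability of block $g$ is $1$ in (b). In (c) it is at least $N/(2N-1)$, since $K^{1-p}\le z\le1/N$. In both cases it is at least $1/N+1/6$.

On $I$, the stopped sampler outputs a sequence in block $g$ with probability at most $1/N$. By Lemma A.5, averaged over blocks, it finds the mark of $g$ with probability at most $2T/(MN)$. Unless it finds that mark, its runs on $I$ and $I_g$ agree. Therefore

$$\frac{2T}{MN}\ge\frac16-\varepsilon-\frac1{24}\ge\frac1{24},$$

and $Q=\Omega(MN)$.

(d) Take $N=\lfloor K^{1-p}\rfloor$. If $N<4$, use (a). Otherwise put a single split in a uniformly random block and position. That block has target probability at least $1/2$. The run on the unmarked instance outputs in it with probability at most $1/4$, and queries the split's prefix with probability at most $T/(N\ell)$. Hence $T/(N\ell)\ge1/4-\varepsilon-1/24\ge1/8$. □

**Theorem A.7 (Counting bounds).** *For each $\tau\in(1/2,\infty]\setminus\{1\}$ there is $\varepsilon_\tau>0$ such that, for $\varepsilon\le\varepsilon_\tau$, every sampler needs*

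*(a) $\Omega_\tau(KL)$ queries if $\tau>1$;*

*(b) $\Omega_\tau\big((L/z)\min\{K,(\varepsilon z)^{-1/(p-1)}\}^{2-p}\big)$ queries if $1/2<\tau<1$.*

*Proof.* **The test function.** Let $h(m)=m^p$ for $m\ge1$ and $h(0)=0$. Put $r=2$ if $p<1$ and $r=3$ if $1<p<2$. The difference $\Delta=\sum_{m=0}^r(-1)^{r-m}\binom rmh(m)$ is negative. For $r=2$ it equals $2^p-2$, and for $r=3$ it equals $p(p-1)(p-2)\xi^{p-3}$ for some $\xi\in(0,3)$. Define

$$\psi(m)=\frac{(-1)^{r-m}}{(r-m)!}\quad(0\le m\le r),\qquad\psi(m)=0\quad(m>r).$$

Then $|\psi|\le1$. Write $X_\lambda$ for a Poisson variable of mean $\lambda$, and put $\delta=-\Delta/(e\,r!)>0$. Direct summation gives

$$\mathbb E[\psi(X_1)h(X_1)]=-\delta.\tag{4}$$

For an integer $0\le s\le r$, the binomial theorem gives $\mathbb E\,\psi(s+X_\lambda)=e^{-\lambda}(\lambda-1)^{r-s}/(r-s)!$. For $s>r$ the expectation is zero. Hence

$$\mathbb E\,\psi(s+X_\lambda)\ge-(1-\lambda)\qquad\text{for all integers }s\ge0\text{ and all }\lambda\in[0,1].\tag{5}$$

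**The instance.** Let $n\le K$, to be chosen later. Form $n$ groups of $\lfloor K/n\rfloor$ models, and give group $i$ an independent uniform pair $(t_i,a_i)\in[\ell]\times[n]$. Set $\zeta=0$ in (a) and $\zeta=z$ in (b).

Every model emits EOS immediately with probability $\zeta$. Otherwise, a model $k$ in no group emits token $k$ and then EOS. A model in group $i$ instead emits $0$ followed by $y\in[n]^\ell$, where $y_{t_i}=a_i$ and the other coordinates are independent and uniform. After the initial $0$, its conditionals depend only on the position. All unspecified conditionals emit EOS.

Call the sequences $0y$ *main*, and let $m(y)=|\{i:y_{t_i}=a_i\}|$. A main sequence has weight

$$\beta\,n^{-\ell}h(m(y)),\qquad\text{where }\beta=(1-\zeta)\,n\,\big(\lfloor K/n\rfloor/K\big)^p.$$

Let $B$ be the total weight of the other sequences, which is not random, and put $\mu=\beta/(B+\beta)$. Let $\Psi$ equal $\psi(m(y))$ on main sequences and zero elsewhere. Every such instance has $Z\ge z$.

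**The mean of $\Psi$ under the target.** Let $Y$ and $W$ be the averages of $h(m(y))$ and $\psi(m(y))h(m(y))$ over $y\in[n]^\ell$. We claim that $Y\to\mathbb E\,h(X_1)\le2$ and $W\to-\delta$ in probability as $n\to\infty$, uniformly in $\ell$.

Take independent uniform $y,y'$, and let $\alpha$ be the fraction of positions where they agree, so that $\mathbb E\alpha=1/n$. Given $y,y'$, the pair $(m(y),m(y'))$ has generating function

$$\Big(1+\frac{(1-\alpha)(u+v-2)+\alpha(uv-1)}{n}\Big)^n.$$

The pair therefore converges in law to two independent copies of $X_1$, however $\ell$ varies with $n$. Each coordinate is $\mathrm{Bin}(n,1/n)$, whose moments are bounded in $n$. It follows that the means of $Y$ and $W$ converge to their Poisson values and their variances tend to zero. With (4), this proves the claim.

The mean of $\Psi$ under the target is $\mu W/(1-\mu+\mu Y)$. Since $|W|\le\min\{Y,9\}$ and $1-\mu+\mu Y\ge\min\{1,Y\}$, its absolute value is at most $9\mu$. When $W\le-\delta/2$ and $Y\le3$, it is at most $-\delta\mu/6$. So there is $n_0=n_0(\tau)\ge600/\delta$ such that, for $n\ge n_0$, its average over instances is at most $-\delta\mu/7$. The sampler's output $\hat w$ then satisfies

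$$\mathbb E\,\Psi(\hat w)\le-\delta\mu/7+2\varepsilon.\tag{6}$$

The target probability of the main sequences is $\mu Y/(1-\mu+\mu Y)\le\mu\max\{1,Y\}$. Since $\mathbb EY\le2$, the output is main with probability at most $3\mu+\varepsilon$.

**The mean of $\Psi$ under the sampler.** Let $R$ be the set of groups $i$ in which some model is queried at position $t_i$ of $y$. Summing Lemma A.5 over groups gives $\mathbb E|R|\le2Q/\ell$, where $Q$ is the worst-case expected cost.

Condition on the sampler's coins, all the $t_i$, the set $R$, and $(a_i)_{i\in R}$. This determines the run, and the other $a_i$ remain independent and uniform. If the output is $0y$, then $m(y)$ is a fixed integer plus a $\mathrm{Bin}(n-|R|,1/n)$ variable.

By Le Cam (1960), $\mathrm{Bin}(j,\pi)$ is within total variation $j\pi^2$ of $X_{j\pi}$. Applying (5) with $\lambda=1-|R|/n$ therefore gives

$$\mathbb E\,\Psi(\hat w)\ge-\frac{\mathbb E|R|}{n}-\frac2n(3\mu+\varepsilon).\tag{7}$$

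Suppose that $n\ge n_0$ and $\varepsilon\le\delta\mu/100$. Then (6) and (7) give $\mathbb E|R|/n\ge\delta\mu(1/7-4/100)\ge\delta\mu/10$, so

$$Q\ge\delta\mu n\ell/20.\tag{8}$$

**Choice of $n$.** For (a), take $n=K$, so that $B=0$ and $\mu=1$. If $K\ge n_0$, (8) applies for $\varepsilon\le\delta/100$. Otherwise use Theorem A.6(a).

For (b), put $a=p-1$ and $\kappa=\delta/3200$. Assume $\varepsilon\le\kappa/2$ and take

$$n=\min\big\{K,\lfloor(\kappa/(\varepsilon z))^{1/a}\rfloor\big\},$$

with $n=K$ if $\varepsilon=0$. This choice gives $n^{-a}\ge\varepsilon z/\kappa$. It also gives $n^{-a}\le z$: if $n=K$ this is assumed, and otherwise $n^{-a}\le2^a\varepsilon z/\kappa\le z$.

We have $B\le z+K^{1-p}\le2z$. Since $\lfloor K/n\rfloor\ge K/(2n)$, we also have $\beta\ge n^{-a}/8$. Hence

$$\mu\ge\tfrac12\min\{1,\beta/B\}\ge\frac{n^{-a}}{32z}\ge\frac{100\varepsilon}{\delta}.$$

If $n\ge n_0$, (8) gives $Q=\Omega_\tau(n^{1-a}L/z)$. If $n<n_0$, Theorem A.6(c) gives the same bound. Finally, $n=\Theta_\tau(\min\{K,(\varepsilon z)^{-1/a}\})$. □

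**Corollary A.8.** *Under the conditions in its caption, every entry of Table 1 is both an upper and a lower bound, up to factors depending only on $\tau$.*

*Proof.* We have $M_\tau\le M_1$ for $\tau\le1$, and $M_\tau\le K^{1-p}M_1$ with $Z\ge1$ for $\tau\ge1$. Rejection sampling from the mixture, evaluating all models, therefore attains the lockstep column. A lockstep sampler pays $K$ queries per prefix, so Theorem A.6 gives the matching lower bounds.

In the last column, the upper bounds come from rejection sampling for $\tau\le0$, from running one random model for $\tau=1$, and from Theorem A.3 otherwise. The lower bounds, from top to bottom, are Theorems A.6(b), A.6(c), A.7(b), A.6(a), and A.7(a). □

### A.2 The logarithm is necessary

Let $q$ be prime, let $1\le d\le m\le q$, and regard $[m]$ as a subset of $\mathbb F_q$.

**Lemma A.9.** *Consider a decision tree of depth at most $t\le dq/8$ that reads bits $\mathbb 1[g(i)=a]$ of a function $g:[m]\to\mathbb F_q$. Its acceptance probabilities for a uniform function and for a uniform polynomial of degree less than $d$ differ by at most $(e/4)^d$.*

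*Proof.* We may assume that no bit is read twice. Under both distributions, any $d$ values of $g$ are independent and uniform. So a set of $j\le d$ distinct bits is all ones with the same probability under both, and this probability is at most $q^{-j}$.

There are at most $\binom th$ leaves whose path contains exactly $h<d$ ones. Expand the probability of such a leaf by inclusion–exclusion over the bits that its path requires to be zero. By the Bonferroni inequalities, the probability lies between the truncations at orders $d-h-1$ and $d-h$. These truncations are the same under both distributions, and they differ from each other by at most $\binom t{d-h}q^{-d}$.

There are at most $\binom td$ nodes at which a $d$-th one has just been read. The remaining leaves therefore have total probability at most $\binom tdq^{-d}$ under either distribution. The acceptance probabilities differ by at most

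$$\sum_{h=0}^d\binom th\binom t{d-h}q^{-d}=\binom{2t}dq^{-d}\le\Big(\frac{2et}{dq}\Big)^d\le(e/4)^d.\qquad\square$$

**Theorem A.10 (Lower bound for coverage operators).** *For every sufficiently large $K$ there is a maximum $f$ of nonnegatively weighted sums of $K$ variables, and a vocabulary of size $O(K^{4/3})$, with the following property. For every $L\ge2$, a sampler for $f$ that is $1/20$-accurate on all instances makes $\Omega(K\log K)$ expected queries on some instance. If it is left-to-right, it makes $\Omega(KL\log K)$.*

*Proof.* **The operator.** Let $m=\lfloor(K/4)^{1/3}\rfloor$ and choose a prime $q\in[2m^2,4m^2]$. Index $mq=\Theta(K)$ of the models by $(i,a)\in[m]\times\mathbb F_q$. The other models are fixed and ignored. Let $D$ be the set of powers of two in $[m^{1/2},m^{3/4}]$, so that $|D|=\Theta(\log K)$. Define

$$f(x)=\max_{d\in D}\ \max_{\deg g<d}\ \frac1d\sum_{i=1}^mx_{i,g(i)}.$$

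All $o(1)$ terms below are as $K\to\infty$, uniformly in $d\in D$.

**The instances.** First let $L=2$. Every model draws a block $b\in[m]$ uniformly. For each block $b$ and token $c\in[q^2]$ there is a function $g_{b,c}:[m]\to\mathbb F_q$. Model $(i,a)$ draws its second token uniformly from

$$S_{b,i,a}=\{c:g_{b,c}(i)=a\},$$

and emits EOS if this set is empty.

In the base instance $I$, all the functions are independent and uniform. For $d\in D$, the instance $I_d$ has a uniformly random set $G$ of $d$ blocks in which the functions are instead independent uniform polynomials of degree less than $d$.

**The blocks in $G$ carry constant mass.** In $I_d$, each $|S_{b,i,a}|$ is $\mathrm{Bin}(q^2,1/q)$. By a Chernoff bound, all these sizes lie in $[q/2,2q]$ with probability $1-o(1)$.

For $d'\in D$, a uniform function agrees with some polynomial of degree less than $d'$ in at least $2d'$ places with probability at most

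$$q^{d'}\binom m{2d'}q^{-2d'}\le(m^2/q)^{d'}\le2^{-\sqrt m}.$$

By a union bound, with probability $1-o(1)$ this happens for no $d'\in D$ and no function outside $G$.

Suppose both events hold. The probability vector of the sequence $bc$ is supported on the graph of $g_{b,c}$, with entries in $[1/(2mq),2/(mq)]$. Outside $G$, each sequence has weight at most $4/(mq)$, for a total of at most $4q$. Inside $G$, each of the $dq^2$ sequences has weight at least $1/(2dq)$, for a total of at least $q/2$. So $G$ has target probability at least $1/9$.

**Each scale forces queries.** We may assume that the sampler never repeats a query. A query *to block $b$* is a query at the prefix $b$. Let $H_d$ be the number of blocks that receive more than $dq/8$ queries. Abort the sampler just before a block of $G$ would receive more than $dq/8$ queries, and let $\mathcal E$ be the event that it aborts or outputs a sequence in $G$. Then

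$$\Pr_{I_d}[\mathcal E]\ge\tfrac19-\tfrac1{20}-o(1),\qquad\Pr_I[\mathcal E]\le\frac dm\big(1+\mathbb E_IH_d\big),$$

where on $I$ the set $G$ is drawn independently of the unaborted run.

Fix $G$, and pass from $I$ to $I_d$ by changing the distribution of one function at a time. A query to model $(i,a)$ in block $b$ depends on $g_{b,c}$ only through the bit $\mathbb 1[g_{b,c}(i)=a]$. With the other functions and the sampler's coins fixed, $\mathcal E$ is therefore decided by a tree of depth at most $dq/8$ in these bits. By Lemma A.9, the two probabilities of $\mathcal E$ differ by at most $dq^2(e/4)^d=o(1)$. Since $d/m=o(1)$, for large $K$ we obtain

$$\mathbb E_IH_d\ge\frac m{20d}\qquad\text{for every }d\in D.$$

**Adding the scales.** If a block receives $t$ queries, the numbers $dq/8$ with $d\in D$ that are smaller than $t$ sum to at most $2t$. The expected number of queries to blocks on $I$ is thus at least

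$$\frac12\sum_{d\in D}\frac{dq}8\,\mathbb E_IH_d\ge\frac{mq\,|D|}{320}=\Omega(K\log K).$$

Some realization of $I$ attains this bound.

For general $L$, insert $L-2$ forced zeros between $b$ and $c$, and fix all other conditionals. The same argument counts the queries at the prefixes $b0^{L-2}$. For each of them, a left-to-right sampler queries the same model at all $L-1$ prefixes $b,b0,\dots,b0^{L-2}$. These sets of queries are disjoint for different pairs of model and block, so the cost is $\Omega(KL\log K)$. □
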